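# Adaptive robust confidence intervals and universal coding under Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the asymptotic cost of not knowing the noise distribution and the other coefficients when one regression coefficient is to be inferred. The design is Gaussian with known covariance and is independent of the noise. The standardized coefficient lies in a known interval of length at most $n^{1/4}$. Estimators are compared through their precision (inverse asymptotic variance) when the noise has an additional $N(0,t)$ component.

The main result is an equivalence between estimators and codes for the nuisance vector. The precision lost to the nuisance, integrated over any fixed range of $t$, is a code length, uniformly over all nuisance vectors. Hence, for any class of nuisance distributions, the minimax integrated loss of precision relative to an oracle is asymptotically twice the minimax coding redundancy per observation. Adaptation is free if and only if that redundancy tends to zero. No independence, moment or smoothness condition is placed on the nuisance, and the dimension is unrestricted.

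The bounds are attained by de-biased estimators with a data-driven variance of Huber's form. In two applications, the competitors face an arbitrarily small amount of extra Gaussian noise. First, one interval matches the best of any $e^{o(n)}$ estimators with no multiplicity correction, and this threshold is sharp. Second, if $\log p=o(\sqrt n)$ and the covariance and signal have bounded norms, one interval matches every oracle that knows the noise law and the unordered coefficients, for every stationary noise with a logarithmic moment. The constructions are not computationally efficient.

## 1 Introduction

### 1.1 Efficiency in robust inference

An $M$-estimator of location with score $\psi$ has asymptotic variance $\mathbb E[\psi^2(\varepsilon_1)]/\mathbb E[\psi'(\varepsilon_1)]^2$ (Huber, 1964). The infimum of this ratio is the inverse Fisher information of the noise. Stein (1956) asked when such a bound can be reached without knowing the noise distribution, and gave orthogonality of scores as a necessary condition. Stone (1975) and Bickel (1982) constructed adaptive estimators for symmetric location and for regression in fixed dimension.

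When the dimension $p$ is comparable to $n$, the ratio survives with a modified score and a modified noise (El Karoui et al., 2013; Donoho and Montanari, 2016). Bellec, Shen and Zhang (2021) found its observable form. Consider a Gaussian design and an estimator $\hat\beta$ defined by a smooth robust loss $\rho$ and a strongly convex penalty, and put $\psi=\rho'(y-X\hat\beta)$. They show that most coordinates of $\hat\beta$ are approximately normal after a bias correction, with variance proportional to

$$\hat V=\frac{n\|\psi\|^2}{(\operatorname{tr}\nabla_y\psi)^2}.\tag{1.1}$$

Their theorem does not need the entries of the noise to be independent or identically distributed. They also observe that $\hat V$ can be minimized over tuning parameters, and recommend a Bonferroni correction if this is done. Three questions follow:

- How small can (1.1) be made for such general noise?
- Can an estimator of a different kind do better?
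- For how many noise distributions and signals can one interval be the shortest?

Earlier work on these questions treats independent errors. Bean et al. (2013) find the best loss for known log-concave noise, and Donoho and Montanari (2015) the minimax tuning of the Huber loss. Barbier et al. (2019) compute Bayes risks when the noise and signal laws are known. Bellec and Koriyama (2025) tune the scale of a loss from data. In fixed dimension, Feng et al. (2024) learn the best convex loss by score matching, and Gupta, Lee and Price (2023) attain a smoothed Fisher information bound for location. Xie, Gao and Lafferty (2025) and Compton and Schramm (2026) obtain adaptive rates for contaminated errors and for mixtures of log-concave errors.

In the setting of (1.1), Stein's condition holds automatically, because the relevant part of the regressor is centered and independent of the nuisance. Adaptation can nevertheless fail. We show that the exact obstruction is the redundancy of universal coding.

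Several ingredients are borrowed.

- The link between relative entropy and Gaussian denoising is due to Guo, Shamai and Verdú (2005), Verdú (2010) and Venkat and Weissman (2012). No and Weissman (2014) identify minimax *filtering* regret with redundancy, which is the closest analogue of Corollary 2.2.
- Codes are built from denoisers as in diffusion models (Kingma et al., 2021). Criterion (A.1) is denoising score matching (Hyvärinen, 2005; Vincent, 2011).
- The exact normality of a score statistic under a known design underlies conditional randomization tests (Candès et al., 2018; Liu et al., 2022). Ahn, Lin and Mei (2022) combine such tests with Bayes rules.

The new step is a passage in both directions between confidence intervals and denoisers, valid at every individual nuisance vector.

### 1.2 Contributions

1. Theorem 2.1 gives the equivalence between estimators and codes. Corollary 2.2 deduces the exact price of adaptation, integrated over a range of Gaussian noise levels, for every class of nuisance distributions.
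2. Theorem 2.4 shows that (1.1) gives valid intervals for Gaussian smoothings of arbitrary bounded measurable scores. It holds for each coordinate, each noise vector and each $p$.
3. Theorem 2.5 shows that one interval of this form matches any $e^{o(n)}$ estimators at every nuisance vector, when those estimators face slightly more Gaussian noise.
4. Theorem 2.6 gives, in the same sense, one interval that adapts to all stationary noise laws with a logarithmic moment and to the empirical distribution of a bounded signal, when $\log p=o(\sqrt n)$.

All results require a known Gaussian design. The optimality results are asymptotic, and their constructions may take exponential time. No claim is made about competitors whose noise has no Gaussian component.

## 2 Model and main results

### 2.1 Model and assumptions

Let $y=X\beta+\varepsilon$ with $X\in\mathbb R^{n\times p}$, and fix a coordinate $j$.

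**Assumption 2.1.** The matrix $X$ has iid $N(0,\Sigma)$ rows and is independent of $(\beta,\varepsilon)$. The covariance $\Sigma$ is known and invertible.

With $\Omega_{jj}=e_j^\top\Sigma^{-1}e_j$, put

$$z=\Omega_{jj}^{-1/2}X\Sigma^{-1}e_j,\qquad W=X-\Omega_{jj}^{-1/2}ze_j^\top,\qquad \theta=\Omega_{jj}^{-1/2}\beta_j,\qquad u=W\beta+\varepsilon .$$

Then $y=\theta z+u$, and $z\sim N(0,I_n)$ is independent of $(W,u)$. We call $u$ the *nuisance vector*. Changing $\theta$ with $u$ fixed moves $\beta$ along the usual least favorable direction $\Sigma^{-1}e_j$.

**Assumption 2.2.** The parameter $\theta$ belongs to a known closed interval $\Theta$ with $n^{-1/4}\le|\Theta|\le n^{1/4}$.

Both assumptions are in force throughout. We condition on $W$, and all estimators, scores, priors and codes may depend on it. The vector $u\in\mathbb R^n$ is arbitrary.

Let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of everything else. The model at *noise level* $t\ge0$ is

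$$y=\theta z+Y_t,\qquad Y_t=u+B_t,\tag{2.1}$$

with law $\mathbb P_{\theta,u,t}$. Level $0$ is the original model. The component $B_t$ takes the place of the regularity conditions of classical efficiency theory.

### 2.2 Notation

Fix $\alpha\in(0,1)$ and let $\kappa=\Phi^{-1}(1-\alpha/2)$. Fix any closed interval $\Theta_0\subseteq\Theta$ of length at least $n^{-1/4}$. An estimator $T$ is a possibly randomized function of $(y,z)$. Its *precision* is

$$v_t(T,u)=\sup\Big\{v>0:\ \inf_{\theta\in\Theta_0}\mathbb P_{\theta,u,t}\big(|T-\theta|\le\kappa/\sqrt{nv}\big)\ge1-\alpha\Big\},$$

with $\sup\emptyset=0$. If $\sqrt n(T-\theta)$ is approximately $N(0,V)$, the precision is approximately $1/V$. If $u$ were known, least squares would have precision $1/t+o(1)$.

Fix $0<a<b<\infty$. For a jointly measurable family $T=(T_t)_{a\le t\le b}$, define

$$L_T(u)=\frac n2\int_a^b\Big(\frac1t-v_t(T_t,u)\Big)dt .$$

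A *code* is a conditional probability density $\pi(y_a\mid y_b)$ on $\mathbb R^n$. It describes the finer observation $Y_a$ to a receiver who holds the coarser observation $Y_b$. Given $u$, the true conditional density $\varphi_u(\cdot\mid y_b)$ is that of $N\big(u+\frac ab(y_b-u),\,a(1-\frac ab)I_n\big)$. The *length* of $\pi$ at $u$ is its expected excess description length,

$$L_\pi(u)=\mathbb E\log\frac{\varphi_u(Y_a\mid Y_b)}{\pi(Y_a\mid Y_b)}\in[0,\infty].$$

For a law $Q$ of $u$, let $Q_t$ and $q_t$ be the law and density of $Y_t$, and let $\pi_Q$ be the conditional density of $Y_a$ given $Y_b$. Define

$$v_t^*(Q)=\sup_T\mathbb E_Qv_t(T,u),\qquad \mathcal I_t(Q)=\frac1n\mathbb E_Q\|\nabla\log q_t(Y_t)\|^2,\qquad \operatorname{Red}(Q,\pi)=\mathbb E_Q\log\frac{\pi_Q(Y_a\mid Y_b)}{\pi(Y_a\mid Y_b)} .$$

These are the oracle precision, the Fisher information per observation, and the redundancy.

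Write $P_tf(x)=\mathbb Ef(x+B_t)$, and $\mathrm{KL}$ for relative entropy. Unless stated otherwise, $o(\cdot)$ and $o_P(\cdot)$ are uniform in $p,W,\theta,u$ and in all estimators, scores, codes and laws. They may depend on $\alpha$, on quantities declared fixed, and on the sequence $K$ in Theorem 2.5 and Proposition A.2.

### 2.3 Main result

**Theorem 2.1 (Estimators and codes).** *Fix $0<a<b<\infty$.*

*(i) For every code $\pi$ there is a family $T$ of de-biased estimators, as defined in Section 2.4, such that $L_T(u)\le L_\pi(u)+o(n)$ for all $u\in\mathbb R^n$.*

*(ii) For every family $T$ of estimators there is a code $\pi$ such that $L_\pi(u)\le L_T(u)+o(n)$ for all $u\in\mathbb R^n$.*

Appendix A contains the proof. The theorem says that precision can be traded between nuisance vectors exactly as code length can be traded between messages.

**Corollary 2.2 (The price of adaptation).** *Let $\mathcal Q_n$ be any nonempty class of laws on $\mathbb R^n$, with minimax redundancy $R_n=\inf_\pi\sup_{Q\in\mathcal Q_n}\operatorname{Red}(Q,\pi)$. Then*

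$$\inf_T\sup_{Q\in\mathcal Q_n}\int_a^b\Big(v_t^*(Q)-\mathbb E_Qv_t(T_t,u)\Big)dt=\frac{2R_n}n+o(1).\tag{2.2}$$

*In particular, the left side tends to zero if and only if $R_n=o(n)$.*

*Proof.* Put $\ell(Q)=\mathbb E_QL_{\pi_Q}(u)$. For every code,

$$\mathbb E_QL_\pi(u)=\ell(Q)+\operatorname{Red}(Q,\pi).\tag{2.3}$$

Thus $\ell(Q)=\min_\pi\mathbb E_QL_\pi(u)$. This is finite, because the code $N(y_b,(b-a)I_n)$ has length $\frac n2\log(b/a)$ at every $u$.

An estimator may add noise to its data, so $v_t^*(Q)$ is nonincreasing in $t$. Choose nearly optimal estimators on a fine grid of levels, and at other levels add noise up to the next grid point. This gives

$$\inf_T\mathbb E_QL_T(u)=\frac n2\int_a^b\big(1/t-v_t^*(Q)\big)\,dt.$$

By Theorem 2.1 this quantity equals $\ell(Q)+o(n)$. The integral in (2.2) is therefore $\frac2n(\mathbb E_QL_T(u)-\ell(Q))+o(1)$. By (2.3), part (i) of the theorem gives the upper bound in (2.2) and part (ii) gives the lower bound. ∎

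The oracle precision is the Fisher information of the whole nuisance vector, for every $Q$ and most noise levels.

**Proposition 2.3.** *Uniformly over all laws $Q$ on $\mathbb R^n$, $\int_a^b|v_t^*(Q)-\mathcal I_t(Q)|\,dt\to0$.*

### 2.4 Data-driven variance estimate

Put $\delta=1/\log n$. A *smoothed score* is a map $\psi=P_\sigma f$, where $\sigma\ge\delta$ and $f:\mathbb R^n\to\mathbb R^n$ is measurable with $\sup\|f\|\le\sqrt n/\delta$. Write $D=\operatorname{tr}\nabla\psi$. Call a grid point $\vartheta\in\Theta\cap n^{-1/2}\mathbb Z$ *accepted* if

$$D(y-\vartheta z)\ge\delta n\qquad\text{and}\qquad|z^\top\psi(y-\vartheta z)|\le n^{9/16}.$$

Let $\tilde\theta$ be the smallest accepted point, and let $\hat\psi$ and $\hat D$ be the values of $\psi$ and $D$ at $y-\tilde\theta z$. The *de-biased estimator*, its variance estimate and its interval are

$$\hat\theta=\tilde\theta+\frac{z^\top\hat\psi}{\hat D},\qquad \hat V=\frac{n\|\hat\psi\|^2}{\hat D^2},\qquad \mathrm{CI}=\Big[\hat\theta\pm\frac{\kappa\hat V^{1/2}+\delta}{\sqrt n}\Big].\tag{2.4}$$

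If no point is accepted, let $\hat\theta$ be the midpoint of $\Theta$, $\hat V=\infty$ and $\mathrm{CI}=\Theta$. The correction and the variance have the form found by Bellec, Shen and Zhang (2021). Starting from a grid is Le Cam's discretization device.

**Theorem 2.4 (Validity for every nuisance vector).** *Let $n$ exceed an absolute constant. Let $\psi$ be a smoothed score, $u\in\mathbb R^n$, $\theta\in\Theta$ and $y=\theta z+u$. There is a standard normal variable $Z$ such that, with probability at least $1-n^{-1/9}$,*

$$\big|\sqrt n(\hat\theta-\theta)-\hat V^{1/2}Z\big|\le\delta\ \text{ whenever }\hat V<\infty,\qquad\text{and}\qquad\frac1{\hat V}\ge\frac{2D(u)-\|\psi(u)\|^2}n-3\delta .$$

*In particular, $\mathbb P(\theta\in\mathrm{CI})\ge1-\alpha-n^{-1/9}$.*

By conditioning on $Y_t$, the coverage statement holds at every noise level. The next result shows that estimators of the form (2.4) match all others, and that very many can be matched at once.

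**Theorem 2.5 (No multiplicity correction).** *Fix $0\le s<t$, and let $T_1,\dots,T_K$ be arbitrary estimators with $\log K=o(n)$. There is a de-biased estimator such that, at noise level $s$ and for all $u\in\mathbb R^n$,*

$$\frac1{\hat V}\ge\max_kv_t(T_k,u)-o_P(1),\qquad v_s(\hat\theta,u)\ge\max_kv_t(T_k,u)-o(1).\tag{2.5}$$

*Conversely, for every $c\in(0,1]$ and $t>0$ there are $s\in(0,t)$ and $K\le2^{cn}$ estimators for which no estimator satisfies the second inequality.*

The $T_k$ may be, for example, de-biased $M$-estimators over a grid of losses and penalties. The interval in Theorem 2.5 is a new one built from them, and it uses the uncorrected quantile $\kappa$. The theorem makes no claim about simply reporting the narrowest of their $K$ intervals.

### 2.5 Examples

**Stationary noise and an unknown signal.** Take $\Theta=[-n^{1/4}/2,\,n^{1/4}/2]$.

**Theorem 2.6.** *Suppose that $\log p=o(\sqrt n)$ and $\|\Sigma\|_{\rm op}=O(1)$. There is a de-biased estimator, computed from $(y,X,\Sigma)$ alone, with the following property. Suppose that:*

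- *$\varepsilon$ consists of the first $n$ terms of a fixed strictly stationary process with $\mathbb E\log(1+|\varepsilon_1|)<\infty$;*
- *$\beta$ is a uniformly random permutation, independent of $(X,\varepsilon)$, of a deterministic vector of norm $O(1)$;*
- *$T$ is any estimator, possibly designed with knowledge of that vector and of the law of the process.*

*Then for all fixed $0\le s<t$, at noise level $s$,*

$$1/\hat V\ge v_t(T,u)-o_P(1).$$

*Here the probability includes $(W,u)$, and the rate may depend on the process and on the sequences $p,\Sigma,\beta$.*

The noise may be heavy-tailed, long-range dependent or non-ergodic, and the signal may be sparse or dense. If the conditions on $\varepsilon$ and $\beta$ fail, the interval still covers under Assumptions 2.1 and 2.2, by Theorem 2.4.

The gap between $s$ and $t$ matters little at most noise levels. Indeed, monotonicity and Proposition A.3 give $\int_a^b(v_s^*-v^*_{s+\eta})\,ds\le\eta(1/a+o(1))$. For $p=1$ and iid noise with law $F$, the benchmark $\mathcal I_t$ is the Fisher information of $F*N(0,t)$. It increases to the classical bound as $t\downarrow0$.

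**Unknown positions of gross errors.** Let $p=1$, so that $u=\varepsilon$. Let $\mathcal Q_n$ consist of the laws $\bigotimes_iF_{\omega_i}$ with $\omega\in\{0,1\}^n$, where $F_0\ne F_1$ are the clean and the contaminating distributions.

For one observation, the minimax theorem for two risks gives $R_1=\max I(\omega_1;Y_a\mid Y_b)>0$, the maximum being over laws of $\omega_1$. Product codes give $R_n\le nR_1$, and drawing the $\omega_i$ independently gives $R_n\ge nR_1$. So the price (2.2) of not knowing which observations are contaminated converges to exactly $2R_1$.

## Appendix A. Proof of the main results

### A.1 Supporting propositions

A *score* is a measurable map $f:\mathbb R^n\to\mathbb R^n$. Its *value* at level $t>0$ is

$$m_t(f,u)=\frac1t-\frac1n\mathbb E\|f(Y_t)-B_t/t\|^2\in[-\infty,1/t].\tag{A.1}$$

When finite, it equals $n^{-1}\mathbb E[2f(Y_t)^\top B_t/t-\|f(Y_t)\|^2]$. The denoiser $Y_t-tf(Y_t)$ has squared-error risk $nt^2(1/t-m_t(f,u))$ at $u$.

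By Tweedie's formula, $f_t^Q=-\nabla\log q_t$ satisfies $f_t^Q(Y_t)=\mathbb E_Q[B_t\mid Y_t]/t$. Hence

$$\sup_f\mathbb E_Qm_t(f,u)=\mathbb E_Qm_t(f_t^Q,u)=\mathcal I_t(Q)\le1/t.\tag{A.2}$$

For bounded $f$ and $\psi=P_tf$, Gaussian integration by parts and Jensen's inequality give

$$n\,m_t(f,u)=2D(u)-P_t\|f\|^2(u)\le2D(u)-\|\psi(u)\|^2.\tag{A.3}$$

**Lemma A.1.** *Let $t>0$, let $\mu$ be a compactly supported probability measure on $[t,\infty)$, and let $(f_r)$ be jointly measurable scores. There is a score $f$ with $m_t(f,u)\ge\int m_r(f_r,u)\,\mu(dr)$ for all $u$. In particular, $\mathcal I_t(Q)$ is nonincreasing in $t$.*

*Proof.* Draw $\rho\sim\mu$ independently of $B$. Set $f(x)=\mathbb Ef_\rho(x+B_{\rho-t})$ where this exists, and $f(x)=0$ elsewhere. If the right side of the claim is finite, then $f(Y_t)=\mathbb E[f_\rho(Y_\rho)\mid Y_t]$.

Since $\mathbb E[B_t\mid B_r]=tB_r/r$ for $r\ge t$, we have $\mathbb E[f(Y_t)^\top B_t/t]=\mathbb E[f_\rho(Y_\rho)^\top B_\rho/\rho]$. Jensen's inequality handles the quadratic term. ∎

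The next four propositions are proved in Appendices B, C and D.

**Proposition A.2 (Selection).** *Fix $\eta\in(0,1)$. Let $\eta\le t\le1/\eta$, and let $f_1,\dots,f_K$ be scores with $\log K=o(n)$. There are $r\in[t-\eta/2,t)$ and a score $f$ with $\sup\|f\|\le2\sqrt{n/r}$ such that, uniformly in $s\in[0,t-\eta]$,*

$$m_{r-s}(f,Y_s)\ge\max_km_t(f_k,u)-o_P(1).$$

**Proposition A.3 (Estimators give scores).** *Fix $\eta\in(0,1)$. Let $s\ge\eta$, let $\mu$ be a probability measure on $[s+\eta,1/\eta]$, and let $(T_t)$ be a family of estimators. There is a score $f$ with*

$$m_s(f,u)\ge\int v_t(T_t,u)\,\mu(dt)-o(1)\qquad\text{for all }u .$$

*In particular, $v_t(T,u)\le1/s+o(1)$ for $t\in[s+\eta,1/\eta]$.*

**Proposition A.4 (Codes give scores).** *For every code $\pi$ there are jointly measurable scores $f_t$ such that*

$$\frac n2\int_a^b\big(1/t-m_t(f_t,u)\big)dt\le L_\pi(u)\qquad\text{for all }u .$$

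*If $\pi=\pi_Q$, equality holds with $f_t=f_t^Q$.*

**Proposition A.5 (A universal prior).** *There is a prior $\Pi$ on $\mathbb R^n$, depending measurably on $W$ alone, with the following property. Under the conditions of Theorem 2.6, the conditional law $Q$ of $u$ given $W$ satisfies $\mathbb E\,\mathrm{KL}(Q_a\|\Pi_a)/n\to0$ for every fixed $a>0$.*

We will use the following consequence of Proposition A.2. Put $m=\max_km_t(f_k,u)$. For large $n$, the map $\psi=P_{r-s}f$ is a smoothed score, and at level $s$ its de-biased estimator satisfies

$$1/\hat V\ge m-o_P(1),\qquad v_s(\hat\theta,u)\ge m-o(1).\tag{A.4}$$

The first bound follows from (A.3) and Theorem 2.4, applied conditionally on $Y_s$.

For the second, fix $e>0$. Since $v_s\ge0$, we may assume $e<m\le1/\eta$. With probability tending to one, $\sqrt n|\hat\theta-\theta|\le|Z|(m-e/4)^{-1/2}+\delta$. The ratio $(m-e/4)/(m-e/2)$ is at least $1+e\eta/4$. So for large $n$, the event $\sqrt n|\hat\theta-\theta|\le\kappa(m-e/2)^{-1/2}$ has probability at least $1-\alpha$.

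### A.2 Proofs of the statements in Section 2

*Proof of Theorem 2.1.* Let $t_k=a+k\eta$ for $0\le k\le N$, where $\eta=(b-a)/N<\min(1,a/2,1/b)$. It suffices to prove both parts with error $C\eta n+o(n)$ for fixed $\eta$, where $C=C(a,b)$. All errors are uniform, so we may then let $\eta\to0$ slowly.

(i) Take the scores $f_r$ of Proposition A.4. For $t\in[t_k,t_{k+1})$ with $k\le N-3$, apply Lemma A.1 at level $t_{k+2}$, with $\mu$ uniform on $[t_{k+2},t_{k+3}]$. Then (A.4) gives de-biased estimators $T_t$ with

$$v_t(T_t,u)\ge\frac1\eta\int_{t_{k+2}}^{t_{k+3}}m_r(f_r,u)\,dr-o(1).$$

They are jointly measurable, because within a cell only the amount of smoothing depends on $t$. On the last two cells use $\psi=0$. Since $v_t\ge0$ and $m_r\le1/a$,

$$\int_a^bv_t(T_t,u)\,dt\ge\int_a^bm_r(f_r,u)\,dr-2\eta/a-o(1).$$

Proposition A.4 now yields $L_T(u)\le L_\pi(u)+n\eta/a+o(n)$.

(ii) For $1\le k\le N-2$, Proposition A.3 gives scores $f_k$ with

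$$m_{t_k}(f_k,u)\ge\frac1\eta\int_{t_{k+1}}^{t_{k+2}}v_t(T_t,u)\,dt-o(1).$$

Put $f_{N-1}=f_N=0$, which have value $0$.

Given $u$, the sequence $Y_{t_N},\dots,Y_{t_0}$ is a Markov chain. Its step from $Y_{t_k}=x$ is Gaussian, with mean $u+(t_{k-1}/t_k)(x-u)$ and covariance $(t_{k-1}\eta/t_k)I_n$. Define a second chain by replacing $u$ in this mean with $\hat u_k(x)=x-t_kf_k(x)$. Let $\pi$ be the density of its last state given its first.

The relative entropy between the two steps from $x$ is $\eta\|\hat u_k(x)-u\|^2/(2t_{k-1}t_k)$. The chain rule and data processing give

$$L_\pi(u)\le\frac n2\Big(1+\frac\eta a\Big)\sum_{k=1}^N\eta\Big(\frac1{t_k}-m_{t_k}(f_k,u)\Big)\le\frac n2\Big(1+\frac\eta a\Big)\Big(\log\frac ba-\int_{t_2}^bv_t(T_t,u)\,dt+o(1)\Big).$$

By Proposition A.3, $0\le v_t\le2/a+o(1)$ on $[a,b]$. So the right side is at most $L_T(u)+C\eta n+o(n)$. ∎

*Proof of Proposition 2.3.* Fix a small $\eta>0$. Proposition A.3 and (A.2) give $v_t^*(Q)\le\mathcal I_{t-\eta}(Q)+o(1)$. Applying (A.4) to the score $f^Q_{t+\eta}$ gives $v_t^*(Q)\ge\mathcal I_{t+\eta}(Q)-o(1)$. By monotonicity, $\mathcal I_t$ also lies between $\mathcal I_{t+\eta}$ and $\mathcal I_{t-\eta}$, and $\int_a^b(\mathcal I_{t-\eta}-\mathcal I_{t+\eta})\,dt\le2\eta/(a-\eta)$. Let $\eta\to0$. ∎

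*Proof of Theorem 2.5.* Put $t'=(s+t)/2$. Proposition A.3 gives scores $f_k$ with $m_{t'}(f_k,\cdot)\ge v_t(T_k,\cdot)-o(1)$. Applying (A.4) to these scores gives (2.5).

For the converse, let $Q$ be uniform on $U=\{\pm1\}^{\lfloor cn\rfloor}\times\{0\}^{n-\lfloor cn\rfloor}$. For $u\in U$, the estimator $T_u=z^\top(y-u)/\|z\|^2$ has $v_t(T_u,u)\to1/t$.

Let $e(r)>0$ be the minimum mean squared error for a random sign in $N(0,r)$ noise. It is continuous in $r$, and $\mathcal I_r(Q)\to1/r-c\,e(r)/r^2$. Choose $r<s<t$ so close to $t$ that this limit is below $1/t$. By Proposition A.3 and (A.2), every estimator has $\mathbb E_Qv_s(T,u)\le\mathcal I_r(Q)+o(1)$. This is incompatible with the second inequality in (2.5). ∎

*Proof of Theorem 2.6.* **Construction.** Take $\Pi$ from Proposition A.5, and put

$$M_k(x)=2^k\int_{2^{-k}}^{2^{1-k}}m_r(f_r^\Pi,x)\,dr .$$

For $k\le k_n$, Lemma A.1 gives scores at level $2^{-k_n}$ whose values are at least $M_k$. Apply (A.4) to them with $s=0$. For each fixed level the error is uniform in the scores. We can therefore let $k_n\to\infty$ so slowly that, for data $y=\theta z+x$,

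$$1/\hat V\ge\max_{k\le k_n}M_k(x)-o_P(1)\qquad\text{uniformly in }x,\ \theta\text{ and }W.\tag{A.5}$$

The constructions in Lemma A.1 and Proposition A.2 are explicit, so this estimator is measurable in $W$.

**A comparison.** Fix $k$ and take $[a,b]=[2^{-k},2^{1-k}]$. We claim that for every law $Q'$ of $x$, every score $f$ and every $\sigma\ge b$,

$$\mathbb E_{Q'}\big(m_\sigma(f,x)-M_k(x)\big)_+\le\frac2{na}\big(\mathrm{KL}(Q'_a\|\Pi_a)+\log2\big).\tag{A.6}$$

Let $A=\{m_\sigma(f,\cdot)>M_k\}$. We may assume $Q'(A)>0$, and write $Q^A=Q'(\cdot\mid A)$. By (A.2) and monotonicity, $\mathbb E_{Q^A}m_\sigma(f,x)\le a^{-1}\int_a^b\mathcal I_r(Q^A)\,dr$. Apply the equality in Proposition A.4 to both $Q^A$ and $\Pi$, and use (2.3). This gives

$$\mathbb E_{Q^A}\big[m_\sigma(f,x)-M_k(x)\big]\le\frac2{na}\operatorname{Red}(Q^A,\pi_\Pi)\le\frac2{na}\mathrm{KL}(Q^A_a\|\Pi_a),$$

where the last step is the chain rule for $(Y_a,Y_b)$. Finally,

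$$Q'(A)\,\mathrm{KL}(Q^A_a\|\Pi_a)\le\mathrm{KL}(Q'_a\|\Pi_a)+I(\mathbf 1_A;Y_a),$$

and the mutual information is at most $\log2$. This proves (A.6).

**Conclusion.** Fix $0\le s<t$ and condition on $W$. As in the proof of Theorem 2.5, Propositions A.3 and A.2 give a score $f$ and a level $\sigma\ge(t-s)/4$ with $m_\sigma(f,Y_s)\ge v_t(T,u)-o_P(1)$.

Fix $k$ with $2^{1-k}\le(t-s)/4$, and apply (A.6) with $Q'=Q_s$. For each $e>0$,

$$\mathbb P\big(M_k(Y_s)<v_t(T,u)-2e\mid W\big)\le o(1)+\frac{2\big(\mathrm{KL}(Q'_a\|\Pi_a)+\log2\big)}{nae}.$$

The noise $\varepsilon+B_s$ is again stationary with a logarithmic moment. By Proposition A.5, the expectation of the right side tends to zero. Since $\theta=O(1)$ lies in $\Theta$ for large $n$, (A.5) with $x=Y_s$ completes the proof. ∎

## Appendix B. Stein formulae for smoothed scores

We use the second-order Stein formula (Bellec and Zhang, 2021). For $z\sim N(0,I_n)$ and Lipschitz $g:\mathbb R^n\to\mathbb R^n$,

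$$\mathbb E\big(z^\top g(z)-\operatorname{tr}\nabla g(z)\big)^2=\mathbb E\|g\|^2+\mathbb E\operatorname{tr}\big[(\nabla g)^2\big]\le\mathbb E\|g\|^2+\mathbb E\|\nabla g\|^2 .\tag{B.1}$$

Norms of derivatives are Hilbert–Schmidt norms.

### B.1 Proof of Theorem 2.4

Here $\lesssim$ hides absolute constants and fixed powers of $\log n$.

**Moment bounds.** Parseval's identity in the Hermite basis gives, for every $x$,

$$\sum_{k\ge0}\frac{\sigma^k}{k!}\|\nabla^k\psi(x)\|^2=P_\sigma\|f\|^2(x)\le n/\delta^2 .$$

Thus $\|\nabla^k\psi\|^2\lesssim n$ for $k\le3$. By Cauchy–Schwarz, $|D|\lesssim n$. For the same reason, both $g=\psi$ and $g=D/\sqrt n$ satisfy $\|\nabla g\|^2\lesssim n$ and $\|\Delta g\|^2\lesssim n^2$ everywhere.

The Gaussian Poincaré inequality controls the variance of $g(u+hz)$, and the heat equation controls its mean. Together they give

$$\mathbb E\|g(u+hz)-g(u)\|^2\le h^2\sup\|\nabla g\|^2+\tfrac14h^4\sup\|\Delta g\|^2\lesssim nh^2+n^2h^4 .$$

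Define

$$\begin{aligned}e_1(h)&=z^\top\psi(u+hz)-hD(u+hz)-z^\top\psi(u),\\ e_2(h)&=\|\psi(u+hz)-\psi(u)\|,\\ e_3(h)&=n^{-1/2}\big(D(u+hz)-D(u)\big).\end{aligned}$$

The previous bound and (B.1) give $\mathbb Ee_i(h)^2\lesssim nh^2+n^2h^4$ for $i=1,2,3$. For a grid point $\vartheta$ put $h=\theta-\vartheta$, so that $y-\vartheta z=u+hz$.

**Near grid points.** There are $O(n^{1/8})$ grid points with $|h|\le n^{-3/8}$, and at each of them $\mathbb Ee_i^2\lesssim n^{1/2}$. So, outside an event of probability $\lesssim n^{-1/8}$, all of them satisfy $\max_i|e_i(h)|\le n^{3/8}$.

**Far grid points.** If $|h|>n^{-3/8}$, acceptance implies $|z^\top\psi(u+hz)-hD(u+hz)|\ge|h|\delta n/2$ for large $n$. By (B.1), the left side has second moment $\lesssim n(1+h^2)$. So acceptance has probability $\lesssim1/(nh^2)+1/n$.

The grid has mesh $n^{-1/2}$ and $O(n^{3/4})$ points. Summing, some far point is accepted with probability $\lesssim n^{-1/8}$.

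**Conclusion.** Put $Z=z^\top\psi(u)/\|\psi(u)\|$, or $Z=z_1$ if $\psi(u)=0$. Exclude the two exceptional events above and the event $|Z|>\log n$. Their total probability is at most $n^{-1/9}$ for large $n$.

If some point is accepted, then $\tilde\theta$ is near and $\hat\theta-\theta=(\|\psi(u)\|Z+e_1)/\hat D$. Since $\hat D\ge\delta n$,

$$\big|\sqrt n(\hat\theta-\theta)-\hat V^{1/2}Z\big|\le\frac{\sqrt n\,(e_2|Z|+|e_1|)}{\delta n}\lesssim n^{-1/8}.$$

This is at most $\delta$ for large $n$. The interval therefore covers whenever $|Z|\le\kappa$.

Let $M=(2D(u)-\|\psi(u)\|^2)/n$. The bound on $1/\hat V$ is trivial unless $M\ge3\delta$, in which case $D(u)\ge3\delta n/2$. At the grid point nearest to $\theta$ we have $|h|\le n^{-1/2}$. There, $D(u+hz)\ge3\delta n/2-n^{7/8}\ge\delta n$ and $|z^\top\psi(u+hz)|\lesssim\sqrt n$. So that point is accepted, and

$$\frac1{\hat V}=\frac{\hat D^2}{n\|\hat\psi\|^2}\ge\frac{2\hat D-\|\hat\psi\|^2}n\ge M-\frac{2|e_3|+2e_2/\delta}{\sqrt n}\ge M-\delta .\qquad∎$$

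### B.2 Proof of Proposition A.2

We split one Gaussian observation into two independent ones, as in Nemirovski (2000) and Oliveira, Lei and Tibshirani (2024). Repeating the split many times turns a bound on the risk into a bound on the loss that holds with high probability.

We also use a consequence of reverse hypercontractivity (Borell, 1982). If $G,G'$ are jointly Gaussian standard normal vectors with cross-covariance $\varrho I_n$, $0\le\varrho<1$, then

$$\mathbb P(G\in E,\ G'\in A)\ge\big(\mathbb P(G\in E)\,\mathbb P(G'\in A)\big)^{1/(1-\varrho)}.\tag{B.2}$$

Add the zero score to the list, so that $m=\max_km_t(f_k,u)\ge0$. The best of the denoisers $x-tf_k(x)$ then has risk $R=nt^2(1/t-m)\le nt$.

Fix $d\in(0,\eta/2]$ and put $r=t-d$. We prove the claim with an additional error $C_\eta d$. Letting $d\to0$ slowly then gives the proposition.

**Construction.** Let $N=\lceil e^{\sqrt n}\rceil$, and draw independent $\xi_1,\dots,\xi_N\sim N(0,dI_n)$. Put

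$$Y^l=Y_r+\xi_l,\qquad V^l=Y_r-(r/d)\xi_l .$$

For each $l$, the vectors $Y^l\sim N(u,tI_n)$ and $V^l\sim N(u,\tau I_n)$ are independent, where $\tau=rt/d$.

Let $\hat u_{kl}$ be the projection of $Y^l-tf_k(Y^l)$ onto the ball of radius $2\sqrt{nt}$ about $Y^l$. Let $\tilde u$ be the first $\hat u_{kl}$ that minimizes $\|V^l-\hat u_{kl}\|^2$ over $(k,l)$. Let $F$ be the projection of $(Y_r-\tilde u)/r$ onto the ball of radius $2\sqrt{n/r}$ about $0$.

Finally, $f(x)$ is the average of $F$ over the $\xi_l$ when $Y_r=x$. This function does not depend on $u$ or $s$.

**The selection is accurate.** Except with probability at most $Ne^{-n/2}$, the point $u$ lies in all $N$ balls about the $Y^l$. The projections then reduce the losses, and $\|\hat u_{kl}-u\|^2\le16nt$. Write

$$\|V^l-\hat u_{kl}\|^2=\|V^l-u\|^2+\|\hat u_{kl}-u\|^2-2(V^l-u)^\top(\hat u_{kl}-u).$$

By chi-square tail bounds, the first term is $n\tau+o_P(n)$ uniformly in $l$. Given $Y^l$, the last term is a centered Gaussian. A union bound shows that it is $O_P(\sqrt{n\log(KN)})=o_P(n)$ uniformly in $k,l$. Therefore

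$$\|\tilde u-u\|^2\le\min_{k,l}\|\hat u_{kl}-u\|^2+o_P(n).$$

**Some candidate is good.** Let $A$ be the set on which the best denoiser has loss at most $R+n\delta$. By Markov's inequality, $\mathbb P(Y^1\in A)\ge\delta/(t+\delta)$.

Let $E=\{x:\mathbb P(x+\xi_1\in A)\le e^{-\sqrt n/2}\}$. Then $\mathbb P(Y_r\in E,\,Y^1\in A)\le e^{-\sqrt n/2}$. By (B.2) with $\varrho=\sqrt{r/t}$,

$$\mathbb P(Y_r\in E)\le(1+t/\delta)\,e^{-(1-\varrho)\sqrt n/2}\to0 .$$

Given $Y_r\notin E$, all the $Y^l$ miss $A$ with probability at most $\exp(-e^{\sqrt n/2})$. Hence $\|\tilde u-u\|^2\le R+o_P(n)$.

**From loss to value.** With probability tending to one, $\|B_r/r\|\le2\sqrt{n/r}$, and then $\|F-B_r/r\|\le\|\tilde u-u\|/r$. Thus

$$H:=\frac{2F^\top B_r/r-\|F\|^2}n\ge\frac1r-\frac R{nr^2}-o_P(1)\ge m-C_\eta d-o_P(1).$$

The variable $H$ is bounded in $L^2$, so $\mathbb E(m-C_\eta d-H)_+\to0$. Consequently $\mathbb E[H\mid B_s]\ge m-C_\eta d-o_P(1)$.

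Let $\psi=P_{r-s}f$. Since $r-s\ge\eta/2$, Parseval's identity as in Section B.1 gives $\|\psi\|^2+\|\nabla\psi\|^2=O(n)$. Integration by parts in $B_r-B_s$, followed by (B.1), yields

$$\mathbb E[F^\top B_r\mid B_s]=\psi(Y_s)^\top B_s+(r-s)D(Y_s)=rD(Y_s)+O_P(\sqrt n).$$

By Jensen's inequality, $\mathbb E[\|F\|^2\mid B_s]\ge P_{r-s}\|f\|^2(Y_s)$. The identity in (A.3) now gives $m_{r-s}(f,Y_s)\ge\mathbb E[H\mid B_s]-o_P(1)$. ∎

## Appendix C. Bounds on the precision of an arbitrary estimator

This appendix proves Proposition A.3. Fix $\eta$, and let $s\ge\eta$ and $s+\eta\le t\le1/\eta$. For a finitely supported law $Q$, write $h(Q_r)$ for the differential entropy of $Q_r$. De Bruijn's identity and Lemma A.1 give

$$J(Q):=\frac{2\,(h(Q_t)-h(Q_s))}{n(t-s)}=\frac1{t-s}\int_s^t\mathcal I_r(Q)\,dr\le\mathcal I_s(Q)\le\frac1s .\tag{C.1}$$

### C.1 A least favorable prior

**Lemma C.1.** *Let $U\subset\mathbb R^n$ be finite and let $c\in[0,\infty)$. If $v_t(T,u)\ge c$ for all $u\in U$, then $c\le J(Q)+o(1)$ for every law $Q$ on $U$.*

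*Proof.* We may assume that $c\ge n^{-1/4}$, and that $Q$ minimizes the continuous function $J$ over laws on $U$. Draw $u\sim Q$, and put $J=J(Q)$, $\ell_r=-\log q_r(Y_r)$ and $S_r=\|f_r^Q(Y_r)\|^2$.

**Step 1: $S_t$ is essentially at most $nJ$.** For $u,u'$ in the support of $Q$, the derivative of $h(Q_r)$ as mass moves from $u'$ to $u$ is $\mathbb E[\ell_r\mid u]-\mathbb E[\ell_r\mid u']$. By minimality, $\mathbb E[\ell_t-\ell_s\mid u]$ is constant on the support. It therefore equals its mean, $n(t-s)J/2$.

The Poincaré inequality gives $\mathbb E\operatorname{Var}(\ell_r\mid u)\le r\,\mathbb ES_r\le n$. By Itô's formula and the heat equation,

$$\frac12\int_s^tS_r\,dr=\ell_t-\ell_s-\int_s^tf_r^Q(Y_r)^\top dB_r+\int_s^t\frac{\Delta q_r}{q_r}(Y_r)\,dr .$$

The stochastic integral has second moment at most $n\log(t/s)$. The last integrand equals $\mathbb E[\|B_r\|^2/r^2-n/r\mid Y_r]$, so its second moment is at most $2n/r^2$. Hence $\bar S=(t-s)^{-1}\int_s^tS_r\,dr$ satisfies $\mathbb E|\bar S-nJ|\le C_\eta\sqrt n$.

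For $r<t$ we have $f_t^Q(Y_t)=\mathbb E[f_r^Q(Y_r)\mid Y_t]$, because $\nabla q_t=P_{t-r}\nabla q_r$. Thus $S_t\le\mathbb E[\bar S\mid Y_t]$, and

$$\mathbb E(S_t-nJ)_+\le C_\eta\sqrt n.\tag{C.2}$$

**Step 2: the power of any test varies slowly.** Let $\chi(y,z)\in[0,1]$ be a test, and let $\lambda(\theta)$ be its expectation at level $t$ when $u\sim Q$. Differentiating the density $q_t(y-\theta z)$ gives

$$\lambda'(\theta)=\mathbb E\big[\chi(Y_t+\theta z,z)\,z^\top f_t^Q(Y_t)\big].$$

Let $\mathcal U=\Phi'\circ\Phi^{-1}$, which is concave, symmetric about $1/2$ and less than $1$. Its use below follows Bakry and Ledoux (1996).

Given $Y_t$, the variable $z^\top f_t^Q(Y_t)$ is $N(0,S_t)$. By the Neyman–Pearson lemma, the conditional expectation of the product is at most $S_t^{1/2}\,\mathcal U(\mathbb E[\chi\mid Y_t])$ in absolute value. Jensen's inequality and (C.2) give

$$|\lambda'(\theta)|\le\sqrt n\,\big(\sqrt J\,\mathcal U(\lambda(\theta))+\epsilon_n\big),\qquad\epsilon_n=C_\eta^{1/2}n^{-1/4}.\tag{C.3}$$

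**Step 3: the estimator yields a powerful test.** Put $w=\kappa/\sqrt{nc}$. By hypothesis and right continuity, $\mathbb P_\theta(|T-\theta|\le w)\ge1-\alpha$ for all $\theta\in\Theta_0$.

Choose $\theta_0<\dots<\theta_N$ in $\Theta_0$ with spacing $2w(1+1/n)$. Since $c\ge n^{-1/4}$, we can take $N\to\infty$ uniformly. Let

$$a_k=\mathbb P_{\theta_k}(T>\theta_k+w),\qquad b_k=\mathbb P_{\theta_k}(T<\theta_k-w).$$

Each $a_k+b_k$ is at most $\alpha$. So some $k<N$ has $a_k+b_{k+1}\le\alpha':=\alpha(1+1/N)$.

The test $\{T>\theta_k+w\}$ has $\lambda(\theta_k)=a_k$ and $\lambda(\theta_{k+1})\ge1-b_{k+1}$. Integrating (C.3), with $\kappa'=\Phi^{-1}(1-\alpha'/2)$,

$$\frac{2\kappa(1+1/n)}{\sqrt c}\ge\int_{a_k}^{1-b_{k+1}}\frac{d\lambda}{\sqrt J\,\mathcal U(\lambda)+\epsilon_n}\ge\int_{\alpha'/2}^{1-\alpha'/2}\frac{d\lambda}{\sqrt J\,\mathcal U(\lambda)+\epsilon_n}\ge\frac{2\kappa'}{\sqrt J+\epsilon_n/\Phi'(\kappa')}.$$

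The middle inequality holds because the integrand is symmetric and does not decrease away from $1/2$. The last uses $(\Phi^{-1})'=1/\mathcal U$. Since $\kappa'\to\kappa$ and $J\le1/\eta$, we obtain $c\le J+o(1)$. ∎

### C.2 Proof of Proposition A.3

Lemma C.1 with a one-point set gives $v_t(T,u)\le1/s+o(1)$.

**Averaging over a prior.** Let $Q$ be finitely supported. Partition its support according to the value of $\lfloor n\,v_t(T,u)\rfloor$. This gives $K=O(n)$ cells, with weights $w_k$ and conditional laws $Q^k$. The entropy bounds for mixtures are

$$h(Q_t)\ge\sum_kw_kh(Q_t^k),\qquad h(Q_s)\le\sum_kw_kh(Q_s^k)+\log K .$$

Apply Lemma C.1 to each cell, and then use (C.1):

$$\mathbb E_Qv_t(T,u)\le\sum_kw_kJ(Q^k)+o(1)\le J(Q)+\frac{2\log K}{n\eta}+o(1)\le\mathcal I_s(Q)+o(1).$$

The error is uniform in $t$, $T$ and $Q$. Averaging over $\mu$, there is a sequence $\epsilon'_n\to0$ such that the bounded function $g(u)=\int v_t(T_t,u)\,\mu(dt)-\epsilon_n'$ satisfies

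$$\mathbb E_Qg(u)\le\mathcal I_s(Q)\qquad\text{for every finitely supported }Q.\tag{C.4}$$

**From priors to one score.** This step is Wald's minimax argument. Let $U$ be finite and $e>0$. The set

$$\{x\in\mathbb R^U:\text{ some score }f\text{ has }x_u<m_s(f,u)\text{ for all }u\in U\}$$

is nonempty, open, convex and closed under decreasing coordinates.

Suppose that it does not contain $(g(u)-e)_{u\in U}$. Separation then gives a law $Q$ on $U$ with $\mathbb E_Qm_s(f,u)\le\mathbb E_Qg(u)-e$ for every $f$ whose values on $U$ are finite. The score $f_s^Q$ grows at most linearly, so it is such an $f$. This contradicts (A.2) and (C.4).

It follows that the sets $\mathcal C_{u,e}=\{f:m_s(f,u)\ge g(u)-e\}$, for $u\in\mathbb R^n$ and $e>0$, have the finite intersection property. This remains true inside $L^2(N(0,sI_n);\mathbb R^n)$, since we may always include $0$ in $U$.

In that Hilbert space each $\mathcal C_{u,e}$ is convex, and it is closed by Fatou's lemma. It is therefore weakly closed. The set $\mathcal C_{0,1}$ is a closed ball, hence weakly compact. So all these sets have a common point $f$, and it satisfies $m_s(f,u)\ge g(u)$ for every $u$. ∎

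## Appendix D. Auxiliary propositions

### D.1 Proof of Proposition A.4

This is a form of the mismatched estimation identity (Verdú, 2010; Venkat and Weissman, 2012). We give a proof because we assume no moments.

If $L_\pi\equiv\infty$, the inequality is trivial. Otherwise $\pi>0$ almost everywhere, as is always the case for $\pi_Q$.

For $\gamma\in[\gamma_0,\gamma_1]=[1/b,1/a]$, put $Z_\gamma=\gamma Y_{1/\gamma}=\gamma u+\bar B_\gamma$. By time inversion, $\bar B$ is a Brownian motion. Define, under $u=0$,

$$H(\gamma,Z_\gamma;Z_{\gamma_0})=\mathbb E_0\Big[\frac{\pi(Y_a\mid Y_b)}{\varphi_0(Y_a\mid Y_b)}\,\Big|\,Z_{\gamma_0},Z_\gamma\Big].$$

For $\gamma_0<\gamma<\gamma_1$, the function $H$ integrates a ratio of two Gaussian densities against a probability measure. The numerator has the smaller variance. So $H$ is finite, positive and smooth, and it solves the backward heat equation.

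Let $\hat u_\gamma=\nabla\log H$, the gradient being in $Z_\gamma$. As a function of $(Z_{\gamma_0},Z_\gamma)$, it does not involve $u$. Under $u$, Bayes' formula shows that

$$\Lambda_\gamma=H(\gamma,Z_\gamma;Z_{\gamma_0})\exp\big(-u^\top(Z_\gamma-Z_{\gamma_0})+(\gamma-\gamma_0)\|u\|^2/2\big)$$

is the positive continuous martingale with $\Lambda_{\gamma_0}=1$ and $\Lambda_{\gamma_1}=\pi/\varphi_u$. By Itô's formula, $\log\Lambda=M-\langle M\rangle/2$, where $dM=(\hat u_\gamma-u)^\top d\bar B_\gamma$.

Let $\tau_k$ be the minimum of $\gamma_1$ and the time at which $\langle M\rangle$ reaches $k$. Optional stopping and Jensen's inequality give

$$\tfrac12\mathbb E\langle M\rangle_{\tau_k}=-\mathbb E\log\Lambda_{\tau_k}\le-\mathbb E\log\Lambda_{\gamma_1}=L_\pi(u).$$

Thus $\frac12\mathbb E\langle M\rangle_{\gamma_1}\le L_\pi(u)$. If the left side is finite, then $M$ is a true martingale and equality holds. So in all cases,

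$$L_\pi(u)=\frac12\int_a^b\mathbb E\|\hat u_{1/t}-u\|^2\,\frac{dt}{t^2}.$$

Let $f_t(Y_t)$ be the conditional expectation of $(Y_t-\hat u_{1/t})/t$ given $Y_t$, and set it to $0$ where undefined. It does not depend on $u$, because $Y_b$ given $Y_t$ is $N(Y_t,(b-t)I_n)$. Jensen's inequality gives the stated bound.

If $\pi=\pi_Q$, then as a function of $Z_\gamma$, $H$ is proportional to $\int\exp(x^\top Z_\gamma-\gamma\|x\|^2/2)\,Q(dx)$. So $\hat u_{1/t}$ is the posterior mean given $Y_t$. Then $f_t=f_t^Q$, and equality holds. ∎

### D.2 Proof of Proposition A.5

**The noise.** We use a mixture of Markov chains, following Ryabko (1984). Let $c(x)\propto(1+|x|)^{-2}$ be a probability on $\mathbb Z$.

Consider Markov chains on $\mathbb Z$ of any order $k$, whose first $k$ symbols are iid with law $c$ and whose transitions have the form $(1-\lambda)g+\lambda c$. Here $\lambda\in(0,1)$ is rational. The kernel $g$ is rational and finitely supported on finitely many contexts, and equals $c$ on all others. This family is countable. Let $\nu$ be a mixture that gives positive weight to each member.

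Let $(x_i)$ be a stationary process on $\mathbb Z$ with a logarithmic moment. Then $-\log c(x_1)$ is integrable. So the conditional entropies $H_k=H(x_{k+1}\mid x_1,\dots,x_k)$ are finite, and they decrease to a limit $H_\infty\le H(x_1,\dots,x_n)/n$.

Let $g$ converge pointwise to the true transition of order $k$. Since $0\le-\log((1-\lambda)g+\lambda c)\le-\log(\lambda c)$, dominated convergence gives

$$\limsup_n\frac1n\mathrm{KL}\big(\operatorname{law}(x_1,\dots,x_n)\,\|\,\nu\big)\le H_k-\log(1-\lambda)-H_\infty .$$

Letting $\lambda\to0$ and $k\to\infty$ shows that the left side is zero.

Let $\Pi^\varepsilon$ be the mixture, with weights $2^{-d}$ for $d\ge1$, of the laws $\nu$ scaled by $1/d$. For fixed $d$, the vector $\varepsilon'=\lfloor d\varepsilon\rfloor/d$ satisfies $\mathrm{KL}(\operatorname{law}(\varepsilon')\|\Pi^\varepsilon)/n\to0$ and $\|\varepsilon-\varepsilon'\|^2\le n/d^2$.

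**The signal.** Let $A_d$ consist of $0$ and of those points $\pm(1+1/d)^i/(d\sqrt p)$, $i\ge0$, that lie in $[-d,d]$. For fixed $d$ it has $O(\log(p+1))$ elements. So there are $\exp(O(\log^2(p+1)))=e^{o(n)}$ multisets of size $p$ from $A_d$.

Define $\Pi^\beta$ as follows. Draw $d$ with probability $2^{-d}$, then such a multiset uniformly, then a uniform ordering of it.

For $d\ge\|\beta\|$, round each entry of $\beta$ toward zero to a point of $A_d$. The result $\beta'$ satisfies $\|\beta-\beta'\|^2\le(1+\|\beta\|^2)/d^2$. It is a uniform ordering of a single multiset, so $\mathrm{KL}(\operatorname{law}(\beta')\|\Pi^\beta)/n\to0$.

**The nuisance vector.** Let $\Pi$ be the law of $W\beta^\circ+\varepsilon^\circ$, where $\beta^\circ\sim\Pi^\beta$ and $\varepsilon^\circ\sim\Pi^\varepsilon$ are independent.

Given $W$, compare $(\beta',\varepsilon',u+B_a)$ with $(\beta^\circ,\varepsilon^\circ,W\beta^\circ+\varepsilon^\circ+B_a)$. Data processing, the chain rule and convexity of relative entropy give

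$$\mathbb E\,\mathrm{KL}(Q_a\|\Pi_a)\le\mathrm{KL}(\operatorname{law}(\beta')\|\Pi^\beta)+\mathrm{KL}(\operatorname{law}(\varepsilon')\|\Pi^\varepsilon)+\frac{\mathbb E\|W(\beta-\beta')+\varepsilon-\varepsilon'\|^2}{2a}.$$

The rows of $W$ have covariance $\Sigma-e_je_j^\top/\Omega_{jj}\preceq\Sigma$. Hence $\limsup_n\mathbb E\,\mathrm{KL}(Q_a\|\Pi_a)/n\le C/(ad^2)$, with $C$ independent of $d$. Let $d\to\infty$. ∎
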